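\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}
\newcommand{\ls}{\lessapprox}
\newcommand{\gs}{\gtrapprox}

\title{The Exact Error of the Gaussian Approximation for Lag-Window Estimators and the Coverage of Confidence Bands for the Spectral Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

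\begin{abstract}
We determine the error of the Gaussian approximation for the maximum deviation of a lag-window spectral density estimator over all positive Fourier frequencies. For sample size $T$ and a truncation lag $M_T$ that does not grow too slowly, the Kolmogorov distance is asymptotically equal to an explicit multiple of $M_T(\log M_T)^3/T$. The constant depends on the lag-window but not on the process. For the Parzen window and $M_T\asymp T^{1/5}$ the exact order is $T^{-4/5}(\log T)^3$, whereas the bound of Krei{\ss}, Leucht and Paparoditis is at best $T^{-2/35}$. The result holds for nonlinear processes with twelve moments and polynomially decaying dependence, and it requires no Cram\'er condition. We also find the exact coverage error of studentized bands, and a power transformation that removes its leading term.
\end{abstract}

\section{Introduction}

This paper is concerned with the accuracy of the Gaussian approximation on which simultaneous confidence bands for a spectral density are based. Let $X_1,\dots,X_T$ be observations of a centered stationary process with autocovariances $\gamma(j)$ and spectral density $f$. For a lag-window $w$ and a truncation lag $M_T<T$, put
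\[
\widehat f_T(\lambda)=\frac1{2\pi}\sum_{|j|\le M_T}w(j/M_T)\,\e^{-\ii j\lambda}\,\widehat\gamma(j),\qquad
\widehat\gamma(j)=\frac1T\sum_{t=|j|+1}^TX_tX_{t-|j|}.
\]
We write $\widetilde f_T=E\widehat f_T$ and
\[
S_T(\lambda)=\sqrt{T/M_T}\,\big(\widehat f_T(\lambda)-\widetilde f_T(\lambda)\big).
\]
The statistic of interest is the maximum of $|S_T|$ over the Fourier frequencies $\lambda_{k,T}=2\pi k/T$, $k=1,\dots,N_T=\lfloor T/2\rfloor$.

Gumbel limits for the maximum over a coarser grid are due to Woodroofe and Van Ness (1967) and, for nonlinear processes, to Liu and Wu (2010). Such limits are approached only at a logarithmic rate; see Hall (1991). Krei{\ss}, Leucht and Paparoditis (2024, Theorem 1) compared $\max_k|S_T(\lambda_{k,T})|$ instead with $\max_k|\xi_k|$, where $(\xi_k)$ is centered Gaussian with the covariances of $(S_T(\lambda_{k,T}))$. Assuming more than sixteen moments, they obtained a bound for the Kolmogorov distance that approaches $(M_T/T)^{1/14}$ as the number of moments grows. For high-dimensional spectral density matrices, see Chang, Jiang, McElroy and Shao (2023).

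The theory for means of $n$ high-dimensional vectors has since advanced considerably. The rate $n^{-1/2}$, up to logarithms and with arbitrary covariance, was established for independent vectors by Chernozhukov, Chetverikov, Kato and Koike (2026) and Lopes and Masini (2026), and under physical dependence by Jirak, Peer and Wu (2026). In that generality it cannot be improved. A lag-window estimator averages about $T/M_T$ nearly independent blocks, so the corresponding benchmark for our problem is $(M_T/T)^{1/2}$.

Going beyond this benchmark requires an asymptotic expansion. The closest result of this kind is that of Koike (2024), who proved an Edgeworth expansion over rectangles for independent vectors with Stein kernels and invertible covariance. He deduced the exact coverage error for one-sided maxima of uncorrelated coordinates. Further expansions for maxima of studentized means are given in the preprints arXiv:2612.33613 and arXiv:2612.50355. For spectral estimators, Bentkus and Rudzkis (1982) and Velasco and Robinson (2001) obtained expansions at a single frequency for Gaussian series. These results do not cover our setting. Here the summands are dependent over a growing range, the covariance matrix has rank at most $M_T+1$, only finitely many moments exist, and the observations may be discrete.

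We show that, if $M_T$ does not grow too slowly,
\begin{equation}\label{eq.exact}
\sup_{x\in\R}\Big|P\big(\max_k|S_T(\lambda_{k,T})|\le x\big)-P\big(\max_k|\xi_k|\le x\big)\Big|
=\Big(\frac{4W_3^2}{9\e W_2^3}+o(1)\Big)\frac{M_T(\log M_T)^3}{T},
\end{equation}
where, with $w=0$ outside $[-1,1]$,
\[
W_2=\int w^2(u)\,du,\qquad W_3=\iint w(u)\,w(v)\,w(u+v)\,du\,dv .
\]
Up to the logarithm, the true error is thus the square of the benchmark.

Our assumptions are listed in Section 2. Section 3 contains the main theorem, and Section 4 treats studentized and transformed confidence bands. All proofs are in Section 5.

\section{Set up and Assumptions}

Dependence is measured as in Wu (2005).
\medskip

\noindent{\bf Assumption 1:} $X_t=g(e_t,e_{t-1},\dots)$ for a measurable function $g$ and i.i.d.\ random variables $e_t$, with $EX_t=0$ and $E|X_t|^{12}<\infty$. Let $\delta(k)$ be the $L^{12}$-norm of the change in $X_k$ when $e_0$ is replaced by an independent copy. Then $\delta(k)\le C(1+k)^{-\alpha}$ for some $\alpha\ge3$.
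\medskip

It follows that $|\gamma(j)|\le\sum_k\delta(k)\delta(k+|j|)\le C(1+|j|)^{-\alpha}$. In particular, $f$ is Lipschitz continuous.
\medskip

\noindent{\bf Assumption 2:} $\min_\lambda f(\lambda)>0$.
\medskip

\noindent{\bf Assumption 3:} The lag-window is symmetric, $w(0)=1$, and
\[
w(u)=(1-u)^q\,w_1(u)\,w_0(u),\qquad 0\le u\le1,
\]
where $q\ge0$ is an integer, $w_1$ is a polynomial, and $w_0$ is Lipschitz and strictly positive on $[0,1]$. The truncation lag satisfies $M_T\asymp T^{a_s}$ for some $0<a_s<1$.
\medskip

Assumption 3 covers the truncated and Tukey--Hamming windows ($q=0$), the Bartlett and trapezoidal flat-top windows ($q=1$), the Tukey--Hanning window ($q=2$) and the Parzen window ($q=3$). Assumptions 1 and 2 are weaker than those of Krei{\ss}, Leucht and Paparoditis (2024). Their class of differentiable windows neither contains nor is contained in ours.

\section{Gaussian Approximation for Spectral Density Estimators}

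Let $s_T$ be deterministic weight functions on $[0,\pi]$ that are Lipschitz and bounded away from zero and infinity, all uniformly in $T$. Examples are $s_T=1$, $s_T=f$ and, for large $T$, $s_T=\widetilde f_T$. Let $\xi_1,\dots,\xi_{N_T}$ be centered and jointly normal with $E\xi_k\xi_l=E[S_T(\lambda_{k,T})S_T(\lambda_{l,T})]$. Define
\[
G_T(x)=P\Big(\max_{k}\frac{|\xi_k|}{s_T(\lambda_{k,T})}\le x\Big),\qquad
\rho_T=\frac{M_T(\log M_T)^3}{T},\qquad \nu=\min\{q+\tfrac12,\ \alpha-1\}.
\]
We use the convention $0\log0=0$.

\begin{thm}\label{t.main}
Let Assumptions 1 to 3 hold. Then, for every $\epsilon>0$ and uniformly in $x\in\R$,
\begin{equation}\label{eq.main}
\begin{aligned}
P\Big(\max_{k=1,\dots,N_T}\frac{|S_T(\lambda_{k,T})|}{s_T(\lambda_{k,T})}\le x\Big)
={}&G_T(x)+\frac{4W_3^2}{9W_2^3}\,\rho_T\,G_T(x)\log G_T(x)\\
&+o(\rho_T)+O\big(T^{\epsilon-1/2}M_T^{-\nu}\big).
\end{aligned}
\end{equation}
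The last term can be omitted if
\begin{equation}\label{eq.range}
a_s>\max\Big\{\frac1{2q+3},\ \frac1{2\alpha}\Big\}.
\end{equation}
In particular, \eqref{eq.range} implies \eqref{eq.exact}.
\end{thm}

\begin{remark}\
\begin{itemize}
\item[(i)] If $w\ge0$, then $W_3>0$, and \eqref{eq.exact} is an upper and a lower bound for every admissible process. Condition \eqref{eq.range} holds for all $\alpha\ge3$ if $q\ge2$ and $a_s>1/6$, or if $q=1$ and $a_s>1/5$. This includes the mean square optimal choices $a_s=1/5$ for the Parzen and Tukey--Hanning windows and $a_s=1/3$ for the Bartlett window.
\item[(ii)] If \eqref{eq.range} fails, then $a_s\le1/3$, and the theorem still gives a Kolmogorov distance of order $o(T^{-1/2})$. We do not know the exact order in this case. In all cases the distance is smaller than $(M_T/T)^{1/2}$ by a power of $T$.
\item[(iii)] The constant has a simple interpretation. The skewness of $S_T(\lambda)$ is approximately $\varsigma=2W_3W_2^{-3/2}\sqrt{M_T/T}$. At the level $y=\sqrt{2\log M_T}$ it multiplies the two tails by about $\exp(\pm\varsigma y^3/6)$, and hence their sum by about $1+\varsigma^2y^6/72$. This cancellation is known from multiple testing; see Fan, Hall and Yao (2007).
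\end{itemize}
\end{remark}

\begin{remark}
The proof cuts $[0,\pi]$ into $M_T$ cells. Bonferroni's inequalities reduce the problem to events that depend on a polylogarithmic number of linear combinations of sample autocovariances. For these combinations a Cram\'er-type bound holds automatically, because they are quadratic forms in the data (Lemma \ref{l.cramer}). This gives an Edgeworth expansion of growing order, which is accurate enough to be summed over all Bonferroni terms. Its leading term is evaluated by a Poisson approximation.
\end{remark}

\section{Confidence Bands for the Spectral Density}

Let $h_p(t)=(t^p-1)/p$ for $p\ne0$, let $h_0(t)=\log t$, and define
\[
\mathcal T_p=\sqrt{\frac T{M_T}}\ \max_{k=1,\dots,N_T}\Big|h_p\Big(\frac{\widetilde f_T(\lambda_{k,T})}{\widehat f_T(\lambda_{k,T})}\Big)\Big|,
\]
with $\mathcal T_p=\infty$ if one of the ratios is not a positive number. The event $\{\mathcal T_p\le x\}$ says that $\widetilde f_T$ lies in a band whose limits are multiples of $\widehat f_T$. The choice $p=1$ gives the studentized band $\widehat f_T\,(1\pm x\sqrt{M_T/T})$ of Krei{\ss}, Leucht and Paparoditis (2024), and $p=0$ gives the band on the logarithmic scale.

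\begin{thm}\label{t.bands}
Let Assumptions 1 to 3 hold, let $p\in\R$, and define $G_T$ with $s_T=\widetilde f_T$. Then, for every $\epsilon>0$ and uniformly in $x\in\R$,
\[
P(\mathcal T_p\le x)=G_T(x)+A_w(p)\,\rho_T\,G_T(x)\log G_T(x)+o(\rho_T)+O\big(T^{\epsilon-1/2}M_T^{-\nu}\big),
\]
where
\[
A_w(p)=\frac{\big(2W_3-3(1+p)W_2^2\big)^2}{9W_2^3}.
\]
\end{thm}

\begin{remark}\
\begin{itemize}
\item[(i)] Under \eqref{eq.range}, the band based on the $u$-quantile of $G_T$ has coverage
\[
u+A_w(p)\,\rho_T\,u\log u+o(\rho_T).
\]
It therefore undercovers for large $T$ unless $p=p^*:=2W_3/(3W_2^2)-1$, in which case the error is $o(\rho_T)$. The power $p^*$ is a lag-window analogue of the cube root of Wilson and Hilferty (1931). Some values are:
\begin{center}
\begin{tabular}{|l|cc|cc|c|}\hline
 & $W_2$ & $W_3$ & $A_w(-1)$ & $A_w(1)$ & $p^*$\\\hline
Truncated & $2$ & $3$ & $0.500$ & $4.500$ & $-0.500$\\
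Bartlett & $2/3$ & $11/20$ & $0.454$ & $0.920$ & $-0.175$\\
Parzen & $151/280$ & $0.3324$ & $0.313$ & $0.827$ & $-0.238$\\\hline
\end{tabular}
\end{center}
\item[(ii)] Theorem \ref{t.bands} describes the error caused by the Gaussian approximation itself. We do not study the bias of $\widehat f_T$, nor the additional error that arises when $G_T$ is estimated, for instance by a multiplier bootstrap.
\end{itemize}
\end{remark}

\section{Auxiliary Lemmas and Proofs}

We write $M=M_T$ and $\tau=\sqrt{M/T}$, and we assume that $T$ is large. The positive constants $C$ and $c$ may change at each occurrence. The notation $A\ls B$ means $A\le C(\log T)^CB$. Fix $0<\epsilon<a_s/2$ and put
\[
r=\max\{M/T,\ T^{\epsilon-1/2}M^{-\nu}\}.
\]
Fix $\zeta>0$ so small that $\zeta\le\min\{1/100,\epsilon/10\}$ and $r\le T^{-10\zeta}$.

\medskip\noindent\emph{Vectors and tensors.}
Let $\iota_0=1/2$ and $\iota_j=1$ for $j\ge1$. Define vectors in $\R^{M+1}$, indexed by $j=0,\dots,M$, by
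\[
V_j=\iota_j\sqrt T\,\big(\widehat\gamma(j)-E\widehat\gamma(j)\big),\qquad
\widetilde\gamma_j=\iota_j\sqrt M\,E\widehat\gamma(j),\qquad
a_j(\lambda)=\frac{w(j/M)\cos(j\lambda)}{\pi\sqrt M}.
\]
Then $S_T(\lambda)=\langle a(\lambda),V\rangle$ and $\widetilde f_T(\lambda)=\langle a(\lambda),\widetilde\gamma\rangle$. Let $\Sigma=\Cov(V)$, $Z\sim\mathcal N(0,\Sigma)$ and $\xi(\lambda)=\langle a(\lambda),Z\rangle$. Besides the Euclidean norm $|v|$ and the maximum norm $|v|_\infty$ we use
\[
\|v\|=M^{-1/2}\sup_\theta\Big|\sum_{j=0}^Mv_j\e^{\ii j\theta}\Big|.
\]
Note that $|v|\le\sqrt M\|v\|$ and $\|\widetilde\gamma\|\le C$. For a random vector $Y$ we put $\|Y\|_p=(E\|Y\|^p)^{1/p}$ and denote its $k$-th cumulant tensor by $\kappa_k(Y)$.

For a tensor $\mu$ of order $k$ let $\mu[b_1,\dots,b_k]=\langle\mu,b_1\otimes\dots\otimes b_k\rangle$. Its projective norm $\|\mu\|_\pi$ is the infimum of $\sum_l\|v_{l1}\|\cdots\|v_{lk}\|$ over all representations $\mu=\sum_lv_{l1}\otimes\dots\otimes v_{lk}$. Expressing cumulants through moments and using H\"older's inequality gives
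\begin{equation}\label{eq.cum}
\|\cum(Y_1,\dots,Y_k)\|_\pi\le k^{2k}\,\|Y_1\|_k\cdots\|Y_k\|_k .
\end{equation}

\noindent\emph{Resampling.}
Let $(e_u')$ be an independent copy of $(e_u)$. For a function $F$ of the innovations and $J\subset\Z$, let $F^J$ result from replacing $e_u$ by $e_u'$ for $u\in J$, and let $\Delta_JF=F-F^J$. The operator $E_J$ integrates out $(e_u)_{u\in J}$, and $\cP_u=E_{(u,\infty)}-E_{[u,\infty)}$. For $2\le p\le12$ and martingale differences $d_i$,
\begin{equation}\label{eq.burk}
\Big\|\sum_id_i\Big\|_p\ls\Big(\sum_i\|d_i\|_p^2\Big)^{1/2},\qquad\text{and hence}\qquad
\|F-E_JF\|_p\ls\Big(\sum_{u\in J}\|\Delta_uF\|_p^2\Big)^{1/2}.
\end{equation}
For scalars this is Burkholder's inequality, and no logarithm occurs. We also use it for trigonometric polynomials of degree at most $T$ with the supremum norm. That norm is equivalent to an $\ell^{\log T}$-norm on $CT$ points, so \eqref{eq.burk} follows from the martingale inequality in $2$-smooth spaces (Pinelis, 1994, Theorem 4.1), with the factor $C\sqrt{\log T}$. Orthogonality of the projections $\cP_u$ gives, for scalar $F$,
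\begin{equation}\label{eq.proj}
\|\Delta_JF\|_2^2\ge2\sum_{u\in J}\|\cP_uF\|_2^2,\qquad\text{and}\qquad
2\pi f(\theta)=E\Big|\sum_{k\ge0}\e^{\ii k\theta}\,\cP_0X_k\Big|^2 .
\end{equation}

\noindent\emph{Cells and local vectors.}
Put $D=\lceil\log T\rceil$ and $K=2\lceil\log^{11}T\rceil$. Partition $[0,\pi]$ into cells $\cC_1,\dots,\cC_M$ of equal length, with midpoints $\theta_i=(i-\frac12)\pi/M$. For $I\subset\{1,\dots,M\}$ let $\Theta_I=\{\pm\theta_{i-1},\pm\theta_i:i\in I\}$. Let $H_I$ be the space of real vectors of the form
\[
b_j=w(j/M)\sum_{\theta\in\Theta_I}\pi_\theta(j)\,\e^{\ii j\theta},\qquad \pi_\theta\text{ a polynomial of degree at most }D.
\]
We call $b$ \emph{local} if $b\in H_I$ for some $I$ with $|I|\le K$. For $\lambda\in\cC_i$ let $a^\circ(\lambda)$ be the Taylor polynomial of $a(\lambda)$ of degree $D$ at $\theta_i$. This vector is local, and
\begin{equation}\label{eq.taylor}
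|a(\lambda)-a^\circ(\lambda)|\le C(\pi/2)^{D}/D!\le T^{-10}.
\end{equation}

The first lemma collects inequalities for exponential sums. The method of proof is taken from Tur\'an's power sum theory; see also Chen, Kane, Price and Song (2016) for bounds of type (i).

\begin{lemma}\label{l.local}
There is an integer $k\ls1$ such that the following holds for $|I|\le K$ and $b\in H_I$.
\begin{enumerate}
\item[(i)] $|b_j|\le Ck^C|b|\,M^{-1/2}(1-j/M)^q$ for $0\le j\le M$.
\item[(ii)] $|\sum_jb_j\e^{\ii j\theta}|\ls|b|\sqrt M/(1+M\operatorname{dist}(\theta,\Theta_I+2\pi\Z))$. Consequently $|\langle b,v\rangle|\ls|b|\,\|v\|$ for all $v$.
\item[(iii)] If $|b_j|\le\eta$ for $j_0<j\le M$, then $|b_j|\le Ck^{3/2}\eta$ for all $j\in\{0,\dots,M\}$ with $j>j_0-\lfloor(M-j_0)/k^3\rfloor$.
\end{enumerate}
If $|I|=1$ and the degrees of the $\pi_\theta$ are at most $D'\in\{1,\dots,D\}$, one can take $k\le CD'$.
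\end{lemma}

\begin{proof}
Let $z_1,\dots,z_k$ lie on the unit circle and let $0<\varrho\le1$. With $\rho=1-\varrho/k$ and $m=\lceil k^2/\varrho\rceil$, define
\[
Q(z)=\sum_iQ_iz^i=\prod_{l=1}^k\frac{(1-\bar z_lz)\big(1-(\rho\bar z_lz)^m\big)}{1-\rho\bar z_lz}.
\]
This polynomial has degree at most $km$, vanishes at $z_1,\dots,z_k$ with multiplicities, and satisfies $Q(0)=1$. On the unit circle, $|Q|\le(2/(1+\rho))^k(1+\e^{-k})^k\le4$. If $|1-z_l|\ge\varrho$ for all $l$, then also $|Q(1)|\ge(1-\e^{-k})^k(1+1/k)^{-k}\ge1/5$.

Write $b_j=w_0(j/M)(1-j/M)^qp_j$. Both $p_j$ and $(1-j/M)^qp_j$ are exponential polynomials on $\Z$ with at most $k=4K(D+1+q+\deg w_1)$ frequencies, counted with multiplicity. In the last assertion of the lemma, $K$ and $D$ can be replaced here by $1$ and $D'$. Take $\varrho=1$, and let the $z_l$ be the points $\e^{\ii h\theta}$, $\theta\in\Theta_I$, with these multiplicities. Then $\sum_iQ_ip_{j+ih}=0$ and $\sum_i|Q_i|^2\le16$, so
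\begin{equation}\label{eq.extra}
|p_j|^2\le16\sum_{i=1}^{k^3}|p_{j+ih}|^2,\qquad j,h\in\Z .
\end{equation}
The same inequality holds for $(1-j/M)^qp_j$. With $h=\lfloor(M-j_0)/k^3\rfloor$ it gives (iii).

For (i), let $H=\lfloor M/(4k^3)\rfloor$ and $H/2\le|h|\le H$, where $h<0$ if $j\ge M/2$ and $h>0$ otherwise. The points $j+ih$ lie in $[0,M-H/2]$, and there $|p_{j+ih}|\le Ck^{3q}|b_{j+ih}|$. Averaging \eqref{eq.extra} over $h$ gives $\max_{0\le j\le M}|p_j|\le Ck^C|b|M^{-1/2}$, and (i) follows.

For (ii), let the $z_l$ be the points $\e^{\ii(\theta+\theta')}$, $\theta'\in\Theta_I$, and let $\varrho=\min\{1,\min_l|1-z_l|\}$. By the Cauchy--Schwarz inequality we may assume $\varrho\ge1/M$. The sequence $p_j'=p_j\e^{\ii j\theta}$ satisfies $\sum_iQ_ip'_{j+i}=0$. For $km\le N\le M$, sum this identity over $0\le j\le N-km$. The resulting coefficient of $p'_l$, $0\le l\le N$, equals $Q(1)$ for all but $2km$ values of $l$. It is always a sum of consecutive coefficients of $Q$, and hence $O(\log T)$ by the bound for the Lebesgue constants. Therefore
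\[
\Big|\sum_{l=0}^Np_l'\Big|\ls\varrho^{-1}|b|M^{-1/2},
\]
and this is trivially true for $N<km$ as well. Summation by parts against $w_0(j/M)(1-j/M)^q$ gives the first claim of (ii). The second follows from Parseval's identity.
\end{proof}

Next we replace $V$ by a sum of bounded $1$-dependent vectors, using conditional expectations as in Liu and Wu (2010). Let $B_i=((i-1)M,iM]\cap\{1,\dots,T\}$ and write $V=\sum_iY_i$, where
\[
Y_{i,j}=\iota_jT^{-1/2}\sum_{t\in B_i,\ t>j}\big(X_tX_{t-j}-\gamma(j)\big),\qquad
Y_i^{[h]}=E\big[Y_i\mid e_u,\ u>(i-h)M\big].
\]
Put $h_0=\lceil T^{1-\zeta}\sqrt r/M\rceil\ge T^{4\zeta}$, $L=h_0M$ and $n=\lceil T/L\rceil\asymp T^\zeta r^{-1/2}$. We call $\mathcal S_l=((l-1)L,lL]$ the $l$-th \emph{big block}. For $l=1,\dots,n$ define
\[
U_l=\sum_{(l-1)h_0<i\le lh_0}Y_i^{[h_0]},\qquad U_l'=U_l\,\mathbf 1\{\|U_l\|\le T^{-\zeta/10}\},
\]
and let $\widetilde V=\sum_lU_l$ and $V'=\sum_l(U_l'-EU_l')$. The vectors $U_l$ and $U_l'$ depend only on the innovations in $\mathcal S_{l-1}\cup\mathcal S_l$.

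\begin{lemma}\label{l.block}
We have $\|V\|_6\ls1$, $\|U_l\|_6\ls n^{-1/2}$, $\|V-\widetilde V\|_6\le T^{-1/20}r^{7/6}$ and $\sum_lP(U_l\ne U_l')\le T^{-\zeta}r$. Moreover,
\[
P\big(\|V-V'\|>T^{-c}r\big)\le T^{-c}r .
\]
\end{lemma}

\begin{proof}
Let $d_B(\theta)=\sum_{t\in B}X_t\e^{\ii t\theta}$. By \eqref{eq.burk}, $\|\sup_\theta|d_B|\|_{12}\ls|B|^{1/2}\sum_k\delta(k)$. Apart from the centering and the factor $\iota_0$, the polynomial $\sqrt T\sum_jY_{i,j}\e^{\ii j\theta}$ is the part of $d_{B_i}\overline{d_{B_{i-1}\cup B_i}}$ with frequencies $0,\dots,M$. Taking this part increases the supremum norm by at most $C\log T$. H\"older's inequality therefore gives
\[
\|Y_i\|_6\ls\tau,\qquad \|\Delta_uY_i\|_6\ls\tau M^{1/2}(iM-u)^{-\alpha}\quad\text{for }u\le(i-3)M.
\]
By \eqref{eq.burk}, for $h\ge3$,
\begin{equation}\label{eq.Yh}
\|Y_i^{[h+1]}-Y_i^{[h]}\|_6\ls\tau M^{1-\alpha}h^{-\alpha},\qquad
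\|Y_i-Y_i^{[h]}\|_6\ls\tau M^{1-\alpha}h^{1/2-\alpha}.
\end{equation}
For fixed $h$, the vectors $Y_i^{[h+1]}-Y_i^{[h]}$ are martingale differences in reversed time. The $Y_i^{[3]}$ are centered and $2$-dependent. Applying \eqref{eq.burk} once more and summing over $h$ gives the first two bounds, and $\|V-\widetilde V\|_6\ls L^{1-\alpha}$.

If $\alpha\ge7/2$, then $r\ge1/T$ yields $L^{1-\alpha}r^{-7/6}\le T^{5\zeta/2-1/12}$. If $\alpha<7/2$, then $r\ge\max\{M/T,T^{-1/2}M^{-5/2}\}$. Taking weighted geometric means, we find
\begin{equation}\label{eq.rlow}
r\ge T^{-6/7}\quad\text{and}\quad r\ge T^{-2/3}M^{-4/3}\qquad(\alpha<7/2).
\end{equation}
In this case $L^{1-\alpha}r^{-7/6}\le L^{-2}r^{-7/6}\le T^{2\zeta-1/7}$. The third bound follows in both cases. Finally, for $0\le k\le6$,
\begin{equation}\label{eq.trunc}
nT^{(6-k)\zeta/10}\max_lE\|U_l\|^6\ls T^{3\zeta/5}n^{-2}\ls T^{-7\zeta/5}r .
\end{equation}
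For $k=0$ this bounds $\sum_lP(U_l\ne U_l')$, and for $k=1$ it bounds $\sum_l\|EU_l'\|$. The last assertion now follows from Markov's inequality for $\|V-\widetilde V\|^6$.
\end{proof}

For a vector $b$ let $B(\theta)=\sum_{|j|\le M}b_{|j|}\e^{\ii j\theta}$. If $b$ is local, $B$ obeys the bound of Lemma \ref{l.local}(ii). Put $r_k=\sqrt r$ for odd $k$ and $r_k=r$ for even $k$.

\begin{lemma}\label{l.cum}\
\begin{enumerate}
\item[(i)] $\|\kappa_2(V')-\Sigma\|_\pi\le T^{-c}r$, and $\|\kappa_k(V')\|_\pi\ls r_k$ for $k=3,4$. For every fixed $A$, we have $\|\kappa_k(V')\|_\pi\le T^{-\zeta k/20}r_k$ for $5\le k\le\log^AT$.
\item[(ii)] For $k=2,3,4$ and local vectors $b_1,\dots,b_k$ with $|b_l|\le C$,
\[
\kappa_k(V')[b_1,\dots,b_k]=\frac{(k-1)!\,(2\pi)^{k-1}}{2\,T^{k/2-1}}\int_{-\pi}^\pi f^k\,B_1\cdots B_k\,d\theta+O\big(T^{-c}r^{k/2-1}\big).
\]
In particular, $c|b|^2\le b^\top\Sigma b\le C|b|^2$ for local $b$.
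\end{enumerate}
\end{lemma}

\begin{proof}
By $1$-dependence, at most $n(2k)^{k-1}$ joint cumulants of order $k$ of the $U_l'$ are nonzero. So \eqref{eq.cum} gives $\|\kappa_k(V')\|_\pi\le(2k)^{3k}n\max_lE\|U_l'\|^k$. The quantity $n\max_lE\|U_l'\|^k$ is $\ls n^{-3/2}$ for $k=5$ and $\ls T^{-\zeta(k-6)/10}n^{-2}$ for $k\ge6$. This proves (i) for $k\ge5$.

Let $2\le k\le4$. With $p=6/(7-k)$ we have $\|U_l-U_l'\|_p\le T^{(6-k)\zeta/10}\|U_l\|_6^{7-k}$. Use H\"older's inequality with the exponent $p$ for this factor and the exponent $6$ for the other $k-1$ factors. Then \eqref{eq.trunc} gives $\|\kappa_k(V')-\kappa_k(\widetilde V)\|_\pi\le T^{-c}r$. Since $\|\kappa_2(\widetilde V)-\Sigma\|_\pi\ls\|V-\widetilde V\|_2$, the claim on $\kappa_2$ in (i) follows.

Now expand $\kappa_k(\widetilde V)$ into the terms $\cum(Y_{i_1}^{[h_0]},\dots,Y_{i_k}^{[h_0]})$. There are $O(\tau^{-2}h^{k-2})$ tuples whose ordered indices have largest gap $h\ge1$. If $h\ge h_0$, the cumulant vanishes. If $3\le h<h_0$, it vanishes once the vectors to the right of the gap are replaced by their versions $Y^{[h]}$. By \eqref{eq.Yh}, the tuples with $h\ge3$ thus have total norm
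\[
\ls\tau^{k-2}M^{1-\alpha}\sum_{h\le h_0}h^{k-3/2-\alpha}.
\]
This is $\ls\tau^{k-2}M^{-2}$ unless $k=4$ and $\alpha<7/2$. In that case it is
\[
\ls\tau^2M^{-2}h_0^{1/2}\le CT^{-1/2}M^{-3/2}r^{1/4}\le CM^{-1/2}r
\]
by \eqref{eq.rlow}. The $O(\tau^{-2})$ tuples with $h\le2$ have total norm $\ls\tau^{k-2}$. This completes the proof of (i).

For (ii), let $\ell=\lfloor M^{1/10}\rfloor$ and $\bar X_t=E[X_t\mid e_{t-\ell},\dots,e_t]$. Define $\bar Y_i$, $\bar V$ and $\bar f$ from $\bar X$. The dependence coefficients of $X-\bar X$ are at most $C\min\{(1+m)^{-3},\ell^{-5/2}\}$ at lag $m$, and their sum is $O(\ell^{-1})$. As in Lemma \ref{l.block}, $\|Y_i-\bar Y_i\|_6\ls\tau/\ell$, and \eqref{eq.proj} gives $\sup|f-\bar f|\le C/\ell$. Only tuples with $h\le2$ contribute to $\kappa_k(\bar V)$. Comparing these tuples one by one gives $\|\kappa_k(V')-\kappa_k(\bar V)\|_\pi\le T^{-c}r^{k/2-1}$. By Lemma \ref{l.local}(ii) it suffices to prove (ii) for $\bar V$.

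Up to a constant, $\langle b,\bar V\rangle=\frac12T^{-1/2}\sum_{t,t'=1}^Tb_{|t-t'|}\bar X_t\bar X_{t'}$. We apply the product theorem for cumulants (Brillinger, 1981, Theorem 2.3.2), and recall that $|b_l|_\infty\ls M^{-1/2}$. Partitions with a singleton contribute nothing. Any other indecomposable partition that is not a pairing has at most $k-1$ blocks. By $\ell$-dependence it involves $O(TM^{k-2}\ell^{k+1})$ nonzero terms, so it contributes $\ls\tau^{k-2}\ell^5/M$.

There are $2^{k-1}(k-1)!$ indecomposable pairings. For each of them, fix one time index $t$ and sum over the others. The sum of the absolute values is $\ls M^{k/2-1}$. Unless $t$ is within $CM$ of $1$ or $T$, the sum equals $(2\pi)^{k-1}\int\bar f^kB_1\cdots B_k$. Since $\int|B_1\cdots B_k|\le CM^{k/2-1}$, we may replace $\bar f$ by $f$, and (ii) follows.
\end{proof}

The next lemma replaces Cram\'er's condition. Its proof uses the symmetrization inequality of G\"otze (1979) and conditioning in the manner of G\"otze and Hipp (1983). The additional idea is that the coefficients of a local vector cannot drop abruptly from large to small values. There is thus always a range of lags at which they are too small to resonate with a lattice, yet large enough to be effective.

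\begin{lemma}\label{l.cramer}
For all local $b$ with $1\le|b|\le T^\zeta/r$,
\[
\big|E\e^{\ii\langle b,V'\rangle}\big|\le\exp\big(-\min\{|b|^2,T^{4\zeta}\}/\log^CT\big).
\]
\end{lemma}

\begin{proof}
Let $\psi_j=b_j/\sqrt T$ for $0\le j\le M$, and $\psi_j=0$ for all other $j\in\Z$. Up to a constant,
\[
Q:=\langle b,V\rangle=\tfrac12\mathcal B(X,X),\qquad \mathcal B(x,y)=\sum_{t,t'=1}^T\psi_{|t-t'|}x_ty_{t'}.
\]
Put $\eta=T^{-\zeta}$ and $\chi=\min\{\eta^2,|b|^2/n\}$. We claim that $\gs n$ of the big blocks have the following property. The block contains a set $J$, or a set $J$ and a point $u\notin J$, such that $\Delta=\Delta_JQ$, respectively $\Delta=\Delta_u\Delta_JQ$, satisfies
\begin{equation}\label{eq.claim}
\chi\ls\|\Delta\|_2^2\le\|\Delta\|_4^2\ls\chi .
\end{equation}

We first show that the claim implies the lemma. From $\cos x\le1-x^2/2+x^4/24$ we get $1-E\cos\Delta\gs\chi$. Let $\Delta'$ be the same difference of $Q'=\langle b,V'\rangle$. By Lemmas \ref{l.local}(ii) and \ref{l.block},
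\[
|E\cos\Delta-E\cos\Delta'|\ls|b|T^{-1/20}r+r\le T^{-c}\chi .
\]
Hence $1-E\cos\Delta'\gs\chi$. The Cauchy--Schwarz inequality gives
\[
E|E_J\e^{\ii Q'}|^2=E\cos\Delta_JQ',\qquad E|E_{J\cup\{u\}}\e^{\ii Q'}|^4\le E\cos\Delta_u\Delta_JQ'.
\]
So $1-E|E_{\mathcal S_l}\e^{\ii Q'}|\gs\chi$ for each of the blocks in the claim. Keep $\gs n$ of them whose indices differ by at least $3$. The innovations in $\mathcal S_l$ enter only $U_l'$ and $U_{l+1}'$. Therefore $|E_{\cup\mathcal S_l}\e^{\ii Q'}|=\prod_l|E_{\mathcal S_l}\e^{\ii Q'}|$. The factors are independent, since the $l$-th one depends only on $\mathcal S_{l-1}\cup\mathcal S_{l+1}$. Thus $|E\e^{\ii Q'}|\le\exp(-n\chi/\log^CT)$. As $n\eta^2\ge cT^{4\zeta}$, the lemma follows. We prove the claim in three cases.

\smallskip\noindent\emph{Case 1: $|\psi|_\infty\le\eta M^{-1/2}$.}
By \eqref{eq.burk}, $\|\sum_{t'}\psi_{|t-t'|}X_{t'}\|_{12}\le C|\psi|$. Since $\Delta_uQ=\frac12\mathcal B(\Delta_uX,X+X^u)$, we obtain
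\[
\|\cP_uQ\|_2\le\|\Delta_uQ\|_6\le C|\psi|\sum_{t\ge\max\{1,u\}}\delta(t-u).
\]
On the other hand, $\sum_u\|\cP_uQ\|_2^2\ge cT|\psi|^2$ by Lemma \ref{l.cum}, and the indices $u\le0$ contribute only $O(|\psi|^2)$. So at least $cn$ big blocks contain at least $cL$ indices $u$ with $\|\cP_uQ\|_2\ge c|\psi|$. Choose $J$ among these indices with $|J|\asymp\min\{L,\eta^2/|\psi|^2\}$, which is possible because $|\psi|^2\le2\eta^2$. Then $|J||\psi|^2\asymp\chi$, and \eqref{eq.claim} follows from \eqref{eq.burk} and \eqref{eq.proj}.

\smallskip\noindent\emph{Second differences.}
In the remaining cases $\chi\asymp\eta^2$. Let $u$ be the first point of any big block $\mathcal S_l$ with $1\le l<n$, and let $v=u+j$ with $1\le j\le2M$. Then
\[
\Delta_u\Delta_vQ=\mathcal B(\Delta_uX,\Delta_vX)+\tfrac12\mathcal B\big(\Delta_u\Delta_vX,\ X^{\{u,v\}}+X^u+X^v-X\big).
\]
We have $\Delta_u\Delta_vX_t=0$ for $t<v$, and $\|\Delta_u\Delta_vX_t\|_{12}\le2\delta(t-u)$ for $t\ge v$. Put $\varepsilon_j=|\psi|_\infty M^{1/2}j^{1-\alpha}$. Up to an error $O(\varepsilon_j)$ in $L^6$, the second difference therefore equals
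\[
\sum_{0\le m,m'\le j/2}\psi_{j+m'-m}\,\Delta_uX_{u+m}\,\Delta_vX_{v+m'} .
\]
Conditioning on $e_u'$ and $(e_t)_{t\le v}$ turns $\Delta_u\Delta_vQ$ into $\cP_v\Delta_uQ$. In the last sum it turns $\Delta_vX_{v+m'}$ into $\cP_vX_{v+m'}$. In the latter variables, replace all innovations up to time $u+j/2$ by new independent ones. This changes each of them by $O(j^{1/2-\alpha})$ in $L^{12}$, and makes them independent of the $\Delta_uX_{u+m}$.

Let $(A_m)$ and $(A'_m)$ be independent sequences distributed as $(\Delta_0X_m)$ and $(\cP_0X_m)$, and put $\Xi_j(\psi)=\sum_{m,m'\ge0}\psi_{j+m'-m}A_mA'_{m'}$. We have shown that
\begin{equation}\label{eq.second}
\begin{aligned}
\|\cP_v\Delta_uQ\|_2&\ge\|\Xi_j(\psi)\|_2-C\varepsilon_j,\\
\|\Delta_u\Delta_vQ\|_6&\le\sum_{m,m'\ge0}|\psi_{j+m'-m}|\,\delta(m)\delta(m')+C\varepsilon_j .
\end{aligned}
\end{equation}
Parseval's identity, \eqref{eq.proj} and Jensen's inequality give, for every finitely supported sequence $\varphi$,
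\begin{equation}\label{eq.pars}
\sum_{j\in\Z}\|\Xi_j(\varphi)\|_2^2\ge(2\pi\min f)^2|\varphi|^2 .
\end{equation}

\noindent\emph{Case 2: $\eta M^{-1/2}<|\psi|_\infty\le Ck^{3/2}\eta$, with $C$ and $k$ from Lemma \ref{l.local}(iii).}
We have $\|\Xi_j(\psi)\|_2\le C|\psi|_\infty$, and the indices $j\notin[1,2M]$ contribute $O(|\psi|_\infty^2)$ to \eqref{eq.pars}. By Lemma \ref{l.local}(i), $|\psi|^2\gs M|\psi|_\infty^2$. Hence $\gs M$ indices $j\in[1,2M]$ satisfy $\|\Xi_j(\psi)\|_2\gs|\psi|_\infty$. The larger half of them satisfy $j\gs M$, and so $\varepsilon_j\ls|\psi|_\infty M^{-3/2}$. Since $1\ls\eta^2/|\psi|_\infty^2\le M$, we can choose a set $J$ of corresponding points $v=u+j$ with $\eta^2\ls|J||\psi|_\infty^2\ls\eta^2$. Now \eqref{eq.claim} follows from \eqref{eq.second} on applying \eqref{eq.burk} and \eqref{eq.proj} to $\Delta_uQ$.

\smallskip\noindent\emph{Case 3: $|\psi|_\infty>Ck^{3/2}\eta$.}
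Put $q'=\nu-\frac12=\min\{q,\alpha-\frac32\}$. Since $|b|\le T^{\zeta-\epsilon+1/2}M^{\nu}$, Lemma \ref{l.local}(i) gives
\begin{equation}\label{eq.growth}
|\psi_j|\le T^{-\epsilon/2}(M-j+1)^{q'},\qquad0\le j\le M .
\end{equation}
Let $j_0$ be the largest index with $|\psi_{j_0}|\ge\eta$, and let $h=\lfloor(M-j_0)/k^3\rfloor$. By \eqref{eq.growth} we must have $q'>0$ and $h\ge T^c$. By Lemma \ref{l.local}(iii), the sequence $\psi^\circ_j=\psi_j\mathbf 1\{j>j_0-h\}$ satisfies $|\psi^\circ|_\infty\le Ck^{3/2}\eta$. Thus $\psi^\circ\ne\psi$, which forces $j_0\ge h$ and hence $j_0\gs M$.

Let $|j-j_0|\le h/2$. Then $\varepsilon_j\ls T^{-\epsilon/2}M^{q'+3/2-\alpha}\le T^{-\epsilon/2}$. A term in \eqref{eq.second} that involves $\psi-\psi^\circ$ has $m\ge h/2$, and its lag is at distance $\ls m$ from $M$. By \eqref{eq.growth}, these terms contribute $\ls T^{-\epsilon/2}\sum_{m\ge1}m^{q'-\alpha}\le CT^{-\epsilon/2}$. Since $T^{-\epsilon/2}\le T^{-c}\eta$, we get $\|\Delta_u\Delta_vQ\|_6\ls\eta$. It remains to find one such $j$ with $\|\Xi_j(\psi^\circ)\|_2\gs\eta$, for then $J=\{u+j\}$ satisfies \eqref{eq.claim}.

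Let $\phi_j=(1-|j-j_0|/\ell)_+$. Shifting $\phi$ by $m$ changes it by at most $C|m|\ell^{-1/2}$ in Euclidean norm. Since $\sum_mm\,\delta(m)<\infty$,
\[
\Big(\sum_j\|\Xi_j(\phi\psi^\circ)-\phi_j\Xi_j(\psi^\circ)\|_2^2\Big)^{1/2}\le C|\psi^\circ|_\infty\ell^{-1/2}.
\]
Take $\ell=k^4\le h/2$, so that the right side is $o(\eta)$. Since $|\phi\psi^\circ|\ge\eta$, inequality \eqref{eq.pars} gives $\sum_j\phi_j^2\|\Xi_j(\psi^\circ)\|_2^2\ge c\eta^2$. This sum has fewer than $2\ell\ls1$ nonzero terms, so the required $j$ exists.
\end{proof}

To treat both theorems at once we allow a shift $\vartheta$ with $|\vartheta|\le C\log T$. All estimates below are uniform in $\vartheta$. Let $\Gamma$ be an independent standard normal vector in $\R^{M+1}$, and put
\[
V^*=V'+T^{-\zeta/2}r\,\Gamma-\tau\vartheta\,\widetilde\gamma .
\]
Let $\kappa_k^*=\kappa_k(V^*)$ for $k\ne2$ and $\kappa_2^*=\kappa_2(V^*)-\Sigma$. Define $\mu_0=1$ and
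\[
\mu_k=\sum_{m\ge1}\frac1{m!}\sum_{\substack{k_1+\dots+k_m=k\\ k_i\ge1}}\frac{\kappa^*_{k_1}}{k_1!}\otimes\dots\otimes\frac{\kappa^*_{k_m}}{k_m!}.
\]
We have $\|\Gamma\|_2\ls1$. By Lemma \ref{l.cum}(i), for every fixed $A$ and $1\le k\le\log^AT$,
\begin{equation}\label{eq.kstar}
\|\kappa_k^*\|_\pi\ls r_k\ \text{ for }k\in\{1,3,4\},\qquad \|\kappa_k^*\|_\pi\le T^{-ck}r_k\ \text{ otherwise}.
\end{equation}
In particular $\|\mu_k\|_\pi\le T^{-ck}$ in this range. For a Borel set $F$ write $p_v(F)=P(Z+v\in F)$. Derivatives $\nabla$ are taken with respect to $v$.

\begin{lemma}\label{l.edge}
There is an integer $J\ls1$, $J\ge6$, with the following property. If $|I|\le K$ and membership in $F$ depends only on the orthogonal projection onto $H_I$, then
\[
\Big|P(V^*\in F)-\sum_{k=0}^J\big\langle\mu_k,\nabla^kp_v(F)|_{v=0}\big\rangle\Big|\le T^{-2K}.
\]
\end{lemma}

\begin{proof}
Let $d=\dim H_I\ls1$. The two terms are integrals of densities on $H_I$, whose Fourier transforms are
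\[
\varphi(b)=E\e^{\ii\langle b,V^*\rangle},\qquad \varphi_J(b)=\e^{-b^\top\Sigma b/2}\sum_{k\le J}\ii^k\mu_k[b,\dots,b].
\]
We shall choose first $R$ and then $J$ as large powers of $\log T$.

Let $|b|\le R$. The variables $\langle b,U_l'-EU_l'\rangle$ are centered, $1$-dependent and bounded by $1$, and their variances add up to $\ls R^2$. Separating even and odd $l$ shows that the entire function
\[
z\mapsto\e^{-z^2b^\top\Sigma b/2}\,E\e^{z\langle b,V^*\rangle}
\]
is bounded by $\exp(R^2\log^CT)$ on $|z|\le2$. Its Taylor coefficients are $\mu_k[b,\dots,b]$. Cauchy's estimate gives $|\varphi(b)-\varphi_J(b)|\le2^{-J}\exp(R^2\log^CT)$.

For $R<|b|\le T^\zeta/r$, Lemma \ref{l.cramer} gives $|\varphi(b)|\le\exp(-R^2/\log^CT)$. Because of the term involving $\Gamma$, the integral of $|\varphi|$ over $|b|>T^\zeta/r$ is at most $\exp(-T^c)$. Moreover, $|\mu_k[b,\dots,b]|\le T^{-ck}|b|^k\le|b|^k/k!$ for $k\le J$, so $|\varphi_J(b)|\le\exp(|b|-c|b|^2)$. Altogether,
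\[
\int_{H_I}|\varphi-\varphi_J|\le T^{Cd}\Big(2^{-J}\exp(R^2\log^CT)+\exp(-R^2/\log^CT)\Big),
\]
where $C$ does not depend on the choice of $R$ and $J$. This bounds the difference of the densities uniformly. Both densities have absolute mass at most $\e^{-T}$ outside the ball of radius $T^2$, since $|V'|\le2n\sqrt M$. The ball has volume at most $T^{Cd}$. The assertion follows for suitable $R$ and $J$.
\end{proof}

We now turn to the exceedances of the Gaussian vector. Put
\[
\sigma=\sqrt{W_2}\,\max_\lambda\frac{f(\lambda)}{s_T(\lambda)},\qquad y=\sqrt{2\log M},\qquad x_0=\sigma\sqrt{y^2-14\log\log T}.
\]
For a threshold $x$ let
\[
\cM_i(v)=\max_{\lambda_{k,T}\in\cC_i}\frac{|\langle a^\circ(\lambda_{k,T}),v\rangle|}{s_T(\lambda_{k,T})},\qquad
\mathcal E_i=\{v:\cM_i(v)>x\},\qquad F_i=\mathcal E_i\setminus\mathcal E_{i-1},
\]
where $\mathcal E_0=\emptyset$. Let $\cM=\max_i\cM_i$ and $F_I=\bigcap_{i\in I}F_i$. Passing from $\mathcal E_i$ to $F_i$ is the usual declumping device (Arratia, Goldstein and Gordon, 1989). We have $\{\cM>x\}=\bigcup_iF_i$ and $F_i\cap F_{i+1}=\emptyset$. Each $F_I$ is symmetric about the origin and is determined by the projection onto $H_I$.

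Let $\beta>0$ be a small constant. An index $i$ is \emph{interior} if $M^\beta<i<M-M^\beta$. A \emph{cluster} is a nonempty set of at most $K$ indices whose consecutive gaps are at most $M^\beta$. A cluster is \emph{regular} if it consists of a single interior index, and \emph{irregular} otherwise.

\begin{lemma}\label{l.gauss}\
\begin{enumerate}
\item[(i)] $G_T(x+t)-G_T(x)\le Ct\sqrt{\log T}$ for $t>0$. Also $G_T(x_0)\le2T^{-2}$ and $G_T(\sigma(y+1))\to1$.
\item[(ii)] If $\beta$ is small enough, then, uniformly in $x\ge x_0-1/\log T$,
\[
p_0(\mathcal E_{i-1}\cup\mathcal E_i)\le\frac{C\log^{10}T}{M}\ \text{ for interior }i,\qquad
\sum_{I\text{ irregular}}2^{|I|}p_0(F_I)\le T^{-c}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Omega(\theta)=M^{-1}\sum_{|j|\le M}w^2(j/M)\cos(j\theta)$. Apply Lemma \ref{l.cum} to $a^\circ(\lambda)$ and $a^\circ(\lambda')$. By Lemma \ref{l.local}(ii) and the Lipschitz continuity of $f$, we may replace $f^2$ in the integral by $f(\lambda)f(\lambda')$ at a cost $\ls1/M$. Hence
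\begin{equation}\label{eq.cov}
\Cov(\xi(\lambda),\xi(\lambda'))=f(\lambda)f(\lambda')\big(\Omega(\lambda-\lambda')+\Omega(\lambda+\lambda')\big)+O(T^{-c}).
\end{equation}
Here $\Omega(0)=W_2+O(1/M)$, $\Omega\ge0$ on $[0,1/M]$, and $|\Omega(\theta)|\le C/(M\theta)$ on $(0,\pi]$. Moreover, $\Omega(t/M)\to\int w^2(u)\cos(tu)\,du$ locally uniformly. So $|\Omega|\le\rho W_2$ on $[1/M,\pi]$ for a constant $\rho<1$.

In particular, $c\le\Var\xi(\lambda)\le(2+o(1))W_2f^2(\lambda)$. The first claim of (i) is now Nazarov's inequality (Chernozhukov, Chetverikov and Kato, 2017, Lemma A.1). On interior cells and their neighbours, $\Var\xi(\lambda)=W_2f^2(\lambda)+O(T^{-c})$.

Choose an interval of length $1/\log T$ that lies within $C/\log T$ of a maximizer of $f/s_T$ and at distance at least $1/\log T$ from $0$ and $\pi$. It contains $m\ge cM/\log^4T$ Fourier frequencies with mutual distances at least $\log^3T/M$. At these frequencies, the variables $\xi/s_T$ have standard deviations $\sigma(1+O(1/\log T))$ and correlations at most $\log^{-2}T$. Slepian's inequality compares them with equicorrelated variables. The common factor of the latter exceeds $-2\sqrt{\log T}$ with probability at least $1-T^{-2}$. With $\Phi$ the standard normal distribution function, we get
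\[
G_T(x_0)\le T^{-2}+\Phi\big(x_0/\sigma+C/\sqrt{\log T}\big)^m\le T^{-2}+\exp(-c\log^{5/2}T).
\]

For the upper tail, place $\lceil\log^3T\rceil$ equidistant \emph{grid points} in each cell. We use Bernstein's inequality $\sup|\xi'|\le M\sup|\xi|$. Outside an event of probability $\exp(-c\log^2T)$ we have $\sup|\xi|\le\log T$ and $|Z|\le T$. Then $Z\in\mathcal E_i$ implies
\begin{equation}\label{eq.grid}
|\xi(\lambda)|/s_T(\lambda)>x-1/\log T\quad\text{at some grid point }\lambda\in\cC_i.
\end{equation}
A union bound gives the first estimate of (ii). It also gives $p_0(\mathcal E_i)\le M^{-1/3}$ for every $i$. For $x=\sigma(y+1)$ and interior $i$ it gives $p_0(\mathcal E_i)\ls\e^{-y}/M$, and the same bounds hold with $a$ in place of $a^\circ$. Taking $\beta<1/3$ completes the proof of (i).

If $i,i'$ are interior and $|i-i'|\ge2$, the correlations between the two cells are at most $\rho+o(1)$ in modulus. By \eqref{eq.grid},
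\[
p_0(\mathcal E_i\cap\mathcal E_{i'})\le M^{-2/(1+\rho)+o(1)}\le M^{-1-c_1}.
\]
Next, every smooth function $\phi$ satisfies $\sup_{\cC_i}\phi^2\le C\int_{\cC_i}(M\phi^2+\phi'^2/M)$. Together with Parseval's identity and \eqref{eq.taylor}, this shows that the seminorm $(\sum_{i\in I}\cM_i(v)^2)^{1/2}$ is at most $C|v|$. Since $\Var\xi'(\lambda)\le CM^2$ by Bernstein's inequality, it also shows that $E\cM_i(Z)^2\le C$. The seminorm depends only on the projection onto $H_I$, where $Z$ has bounded covariance. Gaussian concentration now gives $p_0(F_I)\le M^{-c_2|I|}$ for $|I|\le K$. The constants $c_1$ and $c_2$ do not depend on $\beta$.

There are at most $M^{1+\beta k}$ clusters of size $k$, and at most $CM^{\beta k}$ of them contain a non-interior index. Let $k_0=\lceil4/c_2\rceil$ and $\beta\le c_2/3$. The clusters with $k\ge k_0$ contribute $O(1/M)$ to the sum in (ii). If $I$ contains two adjacent indices, then $F_I=\emptyset$. So the remaining irregular clusters contribute at most $CM^{\beta k_0}(M^{-c_1}+M^{-1/3})$. This is at most $T^{-c}$ for small $\beta$.
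\end{proof}

We fix such a $\beta$. For $K'\in\{K-1,K\}$ define the Bonferroni sum
\[
\Psi(v)=\sum_{|I|\le K'}(-1)^{|I|}p_v(F_I),
\]
which has at most $T^K$ terms. Further, let
\[
\cD_1=\langle\kappa_1^*,\nabla\rangle+\tfrac16\langle\kappa_3^*,\nabla^3\rangle,\qquad
\cD_2=\tfrac12\cD_1^2+\tfrac1{24}\langle\kappa_4^*,\nabla^4\rangle,\qquad
m_\vartheta=\frac{W_3\,y^3}{3W_2^{3/2}}-\frac{\vartheta\,y}{W_2^{1/2}}.
\]

\begin{lemma}\label{l.psi}
Uniformly in $x\ge x_0-1/\log T$, the following holds.
\begin{enumerate}
\item[(i)] $\Psi(0)=G_T(x)+O(T^{-2})$.
\item[(ii)] $|\langle\mu,\nabla^k\Psi(0)\rangle|\le(\log T)^{Ck}\|\mu\|_\pi$ for all tensors $\mu$ of order $1\le k\le J$.
\item[(iii)] $\cD_2\Psi(0)=\frac12\tau^2m_\vartheta^2\,G_T(x)\log G_T(x)+o(r\log^3T)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $R_0=K\log T$. We call a term \emph{negligible} if it is $O(\e^{-cR_0^2})$. A sum of $T^K=\e^{R_0}$ negligible terms is negligible. Write $d(F)=\cD_2p_v(F)|_{v=0}$ and
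\[
\Lambda=\sum_{i\text{ interior}}p_0(F_i)\le C\log^{10}T,\qquad d_*=\sum_{i\text{ interior}}d(F_i).
\]

\noindent\emph{Step 1: factorization.}
Split a set $I$ with $|I|\le K$ into its maximal clusters $I_1,\dots,I_m$. In each $H_{I_j}$ choose a basis that is orthonormal with respect to $\Sigma$. Let $z(v)$ be the vector of inner products of $v$ with all these basis vectors. Its dimension is at most $CR_0$.

Suppose that $b_1,\dots,b_k$, $2\le k\le4$, are basis vectors that do not all belong to the same cluster. Then $\int|B_1\cdots B_k|\ls M^{k/2-1-\beta}$ by Lemma \ref{l.local}(ii). So Lemma \ref{l.cum} shows that $z(Z)$ has covariance matrix $\mathrm{Id}+O(T^{-c})$. It also shows that the entries of $\kappa_3^*$ and $\kappa_4^*$ which mix different clusters are $O(T^{-c}\sqrt r)$ and $O(T^{-c}r)$. Deleting these entries turns $\cD_2$ into
\[
\sum_j\cD_2^{(j)}+\sum_{j<l}\cD_1^{(j)}\cD_1^{(l)},
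\]
where the superscript indicates the cluster on whose coordinates the operator acts.

By Lemma \ref{l.local}(ii) there is $\eta\gs1$ such that $\|v\|\le\eta$ implies $|z(v)|\le1/(10R_0)$. Write $p_v(F_I)$ and $d(F_I)$ as integrals of the density of $z(Z+v)$ and of its derivatives. The region $|z|>R_0$ contributes a negligible amount. On $|z|\le R_0$, replacing the covariance matrix by $\mathrm{Id}$ changes the density by a factor $1+O(T^{-c})$. The derivatives of order at most $6$ are $\ls1$ times the density, and they change by $O(T^{-c})$ times the density. By symmetry, the odd operator $\cD_1^{(j)}$ gives integral zero over $F_{I_j}$. Hence, for $\|v\|\le\eta$ and up to negligible terms,
\begin{align}
p_v(F_I)&=(1+O(T^{-c}))\prod_jp_v(F_{I_j}),\label{eq.fac1}\\
d(F_I)&=\sum_jd(F_{I_j})\prod_{l\ne j}p_0(F_{I_l})+O\Big(T^{-c}r\prod_jp_0(F_{I_j})\Big),\label{eq.fac2}\\
\tfrac23p_0(F_{I_j})&\le p_v(F_{I_j})\le2p_0(F_{I_j}),\qquad |d(F_{I_j})|\ls r\,p_0(F_{I_j}).\label{eq.fac3}
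\end{align}

\noindent\emph{Step 2: summation.}
By \eqref{eq.fac1}, \eqref{eq.fac3} and Lemma \ref{l.gauss}(ii), up to a negligible term,
\[
\sum_{|I|=K}p_v(F_I)\le2^{1-K}\exp\Big(2\sum_{I\text{ cluster}}2^{|I|}p_0(F_I)\Big)\le C2^{-K}\e^{4\Lambda}\le T^{-3}.
\]
Bonferroni's inequalities give $\Psi(v)=P(\cM(Z+v)\le x)+O(T^{-2})$ for $\|v\|\le\eta$. Together with \eqref{eq.taylor} and Lemma \ref{l.gauss}(i), this proves (i).

Suppose that $\Lambda\le\sqrt{\log T}$, so that $\e^{C\Lambda}=T^{o(1)}$. Insert \eqref{eq.fac1} into $\Psi(0)$ and \eqref{eq.fac2} into $r^{-1}\cD_2\Psi(0)$. The error terms contribute $O(T^{-c})$. So do the sets $I$ with an irregular cluster, by Lemma \ref{l.gauss}(ii). For each $k\le K'$, what remains is $(-1)^k/k!$ times a sum over ordered $k$-tuples of interior indices with mutual distances greater than $M^\beta$. Since $p_0(F_i)\ls1/M$, dropping the restriction on the distances costs $\ls M^{\beta-1}\e^\Lambda$ in total. Extending the sum to all $k$ costs $O(T^{-2})$. Thus
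\begin{equation}\label{eq.poisson}
\Psi(0)=\e^{-\Lambda}+O(T^{-c}),\qquad \cD_2\Psi(0)=-d_*\e^{-\Lambda}+O(T^{-c}r)\qquad(\Lambda\le\sqrt{\log T}).
\end{equation}

Suppose now that $\Lambda>\sqrt{\log T}$, and let $\|v\|\le\eta$. By \eqref{eq.fac3} there is a set $\mathcal I$ of interior indices such that $\Lambda'=\sum_{i\in\mathcal I}p_v(F_i)$ lies between $\frac12\sqrt{\log T}$ and $\sqrt{\log T}$. The same computation gives $P(Z+v\notin\bigcup_{i\in\mathcal I}F_i)=\e^{-\Lambda'}+O(T^{-c})$. Consequently,
\begin{equation}\label{eq.omega}
\sup_{\|v\|\le\eta}|\Psi(v)|\le\omega,\qquad\text{where}\quad
\omega=\begin{cases}2,&\Lambda\le\sqrt{\log T},\\ 2\exp(-\frac12\sqrt{\log T}),&\Lambda>\sqrt{\log T}.\end{cases}
\end{equation}

\noindent\emph{Step 3: derivatives.}
We pass from \eqref{eq.omega} to derivatives by Markov's inequality for polynomials, as in the polynomial method of Chen, Garza-Vargas, Tropp and van Handel (2024). Let $\|v\|\le\eta$. Each function $t\mapsto p_{tv}(F_I)$ is entire and bounded in modulus by $\exp(|t|^2|z(v)|^2)$. So $|\Psi(tv)|\le2\e^{R_0}$ for complex $t$ with $|t|\le3$. The Taylor polynomial of $\Psi(tv)$ of degree $N=J+\lceil2R_0\rceil$ therefore differs from $\Psi(tv)$ by at most $T^{-2}$ on $[-1,1]$. It is thus bounded there by $2\omega$.

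Applying Markov's inequality $k$ times gives $|\nabla^k\Psi(0)[v,\dots,v]|\le2\omega N^{2k}$ for $k\le J$. Polarization costs a factor $k^k/k!\le\e^k$. Hence
\[
|\langle\mu,\nabla^k\Psi(0)\rangle|\le2\omega\,(\e N^2/\eta)^k\,\|\mu\|_\pi .
\]
This proves (ii). It also proves (iii) when $\Lambda>\sqrt{\log T}$. Indeed, in that case $|\cD_2\Psi(0)|\ls\omega r$ is $o(r)$, while $G_T(x)\to0$ and $\tau^2m_\vartheta^2=O(r\log^3T)$.

\smallskip\noindent\emph{Step 4: a single cell.}
Call a quantity \emph{small} if it is $O(M^{-1}\log^{-A}T)$ for every $A$. By \eqref{eq.poisson} and (i), the remaining case of (iii) follows if we show that, uniformly in interior $i$,
\begin{equation}\label{eq.cell}
d(F_i)=\big(\tfrac12\tau^2m_\vartheta^2+o(r\log^3T)\big)\,p_0(F_i)+r\cdot\text{small}.
\end{equation}

We first lower the dimension. Define $a^\flat$, $H_{\{i\}}^\flat\subset H_{\{i\}}$ and $F_i^\flat$ in the same way as $a^\circ$, $H_{\{i\}}$ and $F_i$, but with the degree $\lceil\log\log T\rceil$ in place of $D$. By Taylor's formula and Bernstein's inequality, on the event $\sup|\xi|\le\log T$ we have $|\langle a^\flat(\lambda),Z\rangle-\xi(\lambda)|=O(\log^{-A}T)$ for every $A$. Changing $x$ by $t=O(\log^{-A}T)$ dilates $\mathcal E_i$ and $\mathcal E_{i-1}$ by a factor $1+O(t)$. In the coordinates of Step 1, this changes their probabilities by a factor $1+O(tR_0^2)$ and a negligible term. By Lemma \ref{l.gauss}(ii), $p_0(F_i\triangle F_i^\flat)$ is small. The argument for \eqref{eq.fac3} shows that $r^{-1}|d(F_i)-d(F_i^\flat)|$ is small too. It thus suffices to prove \eqref{eq.cell} for $F_i^\flat$.

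Let $z$ be the coordinate vector of $Z$ with respect to a $\Sigma$-orthonormal basis of $H^\flat_{\{i\}}$. It is standard normal of dimension $O(\log\log T)$. In these coordinates, with the Hermite tensors $\mathsf H_k(z)=z^{\otimes k}+\text{(terms of lower degree)}$, we have $d(F_i^\flat)=E[\mathcal H(z);Z\in F_i^\flat]$, where
\[
\mathcal H=\tfrac12\langle\kappa_1^*\otimes\kappa_1^*,\mathsf H_2\rangle+\tfrac16\langle\kappa_1^*\otimes\kappa_3^*,\mathsf H_4\rangle+\tfrac1{72}\langle\kappa_3^*\otimes\kappa_3^*,\mathsf H_6\rangle+\tfrac1{24}\langle\kappa_4^*,\mathsf H_4\rangle .
\]
By Lemma \ref{l.cum}(ii), the entries of $\kappa_3^*$ and $\kappa_4^*$ are $O(\sqrt r)$ and $O(r)$. Since $|\langle b,\widetilde\gamma\rangle|\le C\sqrt M|b|_\infty$, the last assertion of Lemma \ref{l.local} shows that the entries of $\kappa_1^*$ are $O(\sqrt r\,y^2(\log\log T)^C)$.

For a grid point $\lambda\in\cC_i$, write the standardized version of $\langle a^\flat(\lambda),Z\rangle$ as $\langle u_\lambda,z\rangle$ with a unit vector $u_\lambda$. As in \eqref{eq.grid}, apart from an event of small probability, $Z\in F_i^\flat$ implies that $|\langle u_\lambda,z\rangle|\ge x_0/\sigma-C/\log T$ for some grid point $\lambda$. For each grid point this inequality has probability $\ls1/M$, and it implies $|\langle u_\lambda,z\rangle|\ge y-1$. The event $|\langle u_\lambda,z\rangle|>y+1$ has small probability. The component of $z$ orthogonal to $u_\lambda$ is independent of $\langle u_\lambda,z\rangle$, and its norm exceeds $\log\log T$ with probability at most $\exp(-c(\log\log T)^2)$.

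So on $\{Z\in F_i^\flat\}$, apart from an event of small probability, we have $z=\pm y\,u_\lambda+O(\log\log T)$ for some grid point $\lambda$. At such points,
\begin{equation}\label{eq.H}
\mathcal H(z)=\tfrac12\Big(y\,\kappa_1^*[u_\lambda]+\tfrac16y^3\,\kappa_3^*[u_\lambda,u_\lambda,u_\lambda]\Big)^2+O\big(r\,y^5(\log\log T)^C\big).
\end{equation}
The exceptional event contributes $r\cdot$small, because $|\mathcal H|\ls r$ on $|z|\le R_0$.

It remains to evaluate the two cumulants. We have $|a^\flat(\lambda)-a^\circ(\lambda)|=O(\log^{-A}T)$ for every $A$, and $\widetilde f_T\to f$ uniformly. So \eqref{eq.cov} gives $\kappa_1^*[u_\lambda]=-\tau\vartheta(W_2^{-1/2}+o(1))$. In Lemma \ref{l.cum}(ii) with $k=3$ we replace $f$ by $f(\lambda)$, as we did for \eqref{eq.cov}. Up to $o(\sqrt r)$, the third cumulant of $\langle a^\flat(\lambda),V'\rangle$ then equals
\[
\frac{8f^3(\lambda)}{T^{1/2}M^{3/2}}\sum_{j,l\in\Z}w\Big(\frac jM\Big)w\Big(\frac lM\Big)w\Big(\frac{j+l}M\Big)\cos(j\lambda)\cos(l\lambda)\cos((j+l)\lambda).
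\]
The product of the cosines is $\frac14(1+\cos2j\lambda+\cos2l\lambda+\cos2(j+l)\lambda)$. Since $i$ is interior, summation by parts shows that the oscillating terms contribute $O(M^{2-\beta})$ to the sum. Therefore $\kappa_3^*[u_\lambda,u_\lambda,u_\lambda]=2\tau W_3W_2^{-3/2}+o(\sqrt r)$. Inserting both values into \eqref{eq.H} gives \eqref{eq.cell}.
\end{proof}

Both theorems are consequences of the following expansion.

\begin{proposition}\label{p.shift}
Under Assumptions 1 to 3, uniformly in $x\in\R$ and $|\vartheta|\le C\log T$,
\[
P\Big(\max_k\frac{|S_T(\lambda_{k,T})-\tau\vartheta\widetilde f_T(\lambda_{k,T})|}{s_T(\lambda_{k,T})}\le x\Big)
=G_T(x)+\tfrac12\tau^2m_\vartheta^2\,G_T(x)\log G_T(x)+o(r\log^3T).
\]
\end{proposition}

\begin{proof}
Let $x\ge x_0-1/\log T$. By Bonferroni's inequalities, $P(\cM(V^*)\le x)$ lies between the two sums $\sum_{|I|\le K'}(-1)^{|I|}P(V^*\in F_I)$ with $K'=K-1$ and $K'=K$. By Lemma \ref{l.edge}, each of them equals
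\[
\sum_{k=0}^J\langle\mu_k,\nabla^k\Psi(0)\rangle+O(T^{-K}).
\]
The terms with odd $k$ vanish, since $\Psi$ is even.

Let $k\ge2$ be even, and consider one of the $2^{k-1}$ products $\kappa^*_{k_1}\otimes\dots\otimes\kappa^*_{k_m}$ in $\mu_k$. It has an even number of factors of odd order, so $r_{k_1}\cdots r_{k_m}=r^j$ for an integer $j\ge m/2$. If $j\ge2$, then $r^j\le r\cdot r^{m/4}$, and by \eqref{eq.kstar} the product has norm at most $T^{-ck}r$. If $j=1$, then $m\le2$, and the same bound holds unless all $k_i$ belong to $\{1,3,4\}$. The exceptional products have orders $(1,1)$, $(1,3)$, $(3,1)$, $(3,3)$ and $(4)$, and together they form $\cD_2$. By Lemma \ref{l.psi}(ii), all other products contribute at most $r\sum_{k\ge2}(2T^{-c}\log^CT)^k=o(r)$. Parts (i) and (iii) of Lemma \ref{l.psi} now show that $P(\cM(V^*)\le x)$ has the asserted expansion.

By Lemmas \ref{l.local}(ii) and \ref{l.block} and by \eqref{eq.taylor}, the statistic in the proposition differs from $\cM(V^*)$ by at most $T^{-c}r$, outside an event of probability $T^{-c}r$. Apply the expansion at $x\pm T^{-c}r$. By Lemma \ref{l.gauss}(i), this changes $G_T$ by $o(r)$, and hence $G_T\log G_T$ by $o(1)$. This proves the proposition for $x\ge x_0$. Since $G_T(x_0)\le2T^{-2}$, monotonicity extends it to $x<x_0$.
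\end{proof}

\begin{proof}[Proof of Theorem \ref{t.main}]
Take $\vartheta=0$ in Proposition \ref{p.shift}. Then $\frac12\tau^2m_0^2=4W_3^2\rho_T/(9W_2^3)$, and the remainder is $o(\rho_T)+O(T^{2\epsilon-1/2}M^{-\nu})$. Since $\epsilon$ can be arbitrarily small, \eqref{eq.main} follows. Condition \eqref{eq.range} is equivalent to $a_s(1+\nu)>1/2$. Under it, the last term of \eqref{eq.main} is $o(\rho_T)$ for small $\epsilon$. Finally, $G_T$ is continuous and $\max_{0\le u\le1}|u\log u|=1/\e$, which gives \eqref{eq.exact}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t.bands}]
Choose $C_0$ with $1-G_T(C_0\sqrt{\log T})\le T^{-2}$. By monotonicity it suffices to treat $0\le x\le C_0\sqrt{\log T}$. The inequality $\mathcal T_p\le x$ holds if and only if, at every Fourier frequency, the ratio $\widehat f_T/\widetilde f_T=1+\tau S_T/\widetilde f_T$ lies between $1/h_p^{-1}(\tau x)$ and $1/h_p^{-1}(-\tau x)$. Now
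\[
1/h_p^{-1}(t)=1-t+\tfrac{1+p}2t^2+O(t^3),
\]
and this function is analytic at $0$. Computing the midpoint and the half-length of the interval, we see that $\{\mathcal T_p\le x\}$ is the event of Proposition \ref{p.shift} with $s_T=\widetilde f_T$, with
\[
\text{threshold }x'=x+O(\tau^2x^3)\qquad\text{and shift }\vartheta=\tfrac{1+p}2x^2+O(\tau^2x^4).
\]
By Lemma \ref{l.gauss}(i), $G_T(x')-G_T(x)=O(\tau^2\log^2T)=o(\rho_T)$. By the same lemma, $G_T\log G_T\to0$ uniformly outside $[x_0,\sigma(y+1)]$. There the correction terms of both the proposition and the theorem are $o(\rho_T)$. Inside this interval $x^2=(1+o(1))W_2y^2$, because $\sigma\to\sqrt{W_2}$. Hence
\[
\tfrac12\tau^2m_\vartheta^2=\tfrac12\tau^2y^6\Big(\frac{W_3}{3W_2^{3/2}}-\frac{1+p}2W_2^{1/2}\Big)^2+o(\rho_T)=A_w(p)\,\rho_T+o(\rho_T).
\]
The remainder is treated as in the proof of Theorem \ref{t.main}.
\end{proof}

\section*{References}
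\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Arratia, R., Goldstein, L. and Gordon, L. (1989). Two moments suffice for Poisson approximations: the Chen--Stein method. \emph{Ann. Probab.} 17, 9--25.

Bentkus, R. Yu. and Rudzkis, R. A. (1982). On the distributions of some statistical estimates of spectral density. \emph{Teor. Veroyatnost. i Primenen.} 27, 739--756.

Brillinger, D. R. (1981). \emph{Time Series: Data Analysis and Theory}. Holden-Day, San Francisco.

Chang, J., Jiang, Q., McElroy, T. S. and Shao, X. (2023). Statistical inference for high-dimensional spectral density matrix. arXiv:2212.13686.

Chen, C.-F., Garza-Vargas, J., Tropp, J. A. and van Handel, R. (2024). A new approach to strong convergence. arXiv:2405.16026.

Chen, X., Kane, D. M., Price, E. and Song, Z. (2016). Fourier-sparse interpolation without a frequency gap. \emph{Proc. 57th IEEE Symposium on Foundations of Computer Science}, 741--750.

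Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. \emph{Ann. Probab.} 45, 2309--2352.

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

Fan, J., Hall, P. and Yao, Q. (2007). To how many simultaneous hypothesis tests can normal, Student's $t$ or bootstrap calibration be applied? \emph{J. Amer. Statist. Assoc.} 102, 1282--1288.

G\"otze, F. (1979). Asymptotic expansions for bivariate von Mises functionals. \emph{Z. Wahrsch. Verw. Gebiete} 50, 333--355.

G\"otze, F. and Hipp, C. (1983). Asymptotic expansions for sums of weakly dependent random vectors. \emph{Z. Wahrsch. Verw. Gebiete} 64, 211--239.

Hall, P. (1991). On convergence rates of suprema. \emph{Probab. Theory Related Fields} 89, 447--455.

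Jirak, M., Peer, D. and Wu, W. B. (2026). Gaussian approximation for maxima under physical dependence. arXiv:2612.26982.

Koike, Y. (2024). High-dimensional bootstrap and asymptotic expansion. arXiv:2404.05006, version of March 2026.

Krei{\ss}, J.-P., Leucht, A. and Paparoditis, E. (2024). Gaussian approximation for lag-window estimators and the construction of confidence bands for the spectral density. arXiv:2407.12316. Published in \emph{J. Time Series Anal.} 47, 90--105.

Liu, W. and Wu, W. B. (2010). Asymptotics of spectral density estimates. \emph{Econometric Theory} 26, 1218--1245.

Lopes, M. E. and Masini, R. (2026). High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1679--1706.

Velasco, C. and Robinson, P. M. (2001). Edgeworth expansions for spectral density estimates and studentized sample mean. \emph{Econometric Theory} 17, 497--539.

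Wilson, E. B. and Hilferty, M. M. (1931). The distribution of chi-square. \emph{Proc. Natl. Acad. Sci. USA} 17, 684--688.

Woodroofe, M. B. and Van Ness, J. W. (1967). The maximum deviation of sample spectral densities. \emph{Ann. Math. Statist.} 38, 1558--1569.

Wu, W. B. (2005). Nonlinear system theory: another look at dependence. \emph{Proc. Natl. Acad. Sci. USA} 102, 14150--14154.

\emph{High-dimensional Edgeworth expansion and bootstrap coverage for componentwise self-normalized sums}. Preprint, arXiv:2612.33613.

\emph{Edgeworth expansions for high-dimensional maxima: higher-order inference from pooled moments}. Preprint, arXiv:2612.50355.
\par\endgroup

\end{document}
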